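# Linear Programming Bounds for the Angular Constrained Minimum Spanning Tree Problem on Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP) asks for a shortest spanning tree of a planar point set in which the edges at each vertex fit in a sector of angle $\alpha$. We determine how its linear programming bounds depend on $\alpha$ for $n$ random points in the unit square. The smallest feasible angle has order $1/n$, and from there on the optimum has order $\sqrt n\,\alpha^{-1/2}$. The original formulation in edge variables gives a bound of order $\sqrt n$. The extended formulations and the lifted angular constraints give order $\sqrt n\,\alpha^{-1/3}$. This order does not change when odd-cycle inequalities, or even all inequalities of the stable set polytope of the conflict graph, are added. The integrality gap of these formulations therefore has order $\alpha^{-1/6}$. We also introduce a formulation whose relaxation is solvable in polynomial time and whose gap on random points is bounded independently of $\alpha$.

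## 1. Introduction

An instance of the Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP) consists of an angle $\alpha\in(0,2\pi]$ and the complete graph $G=(V,E)$ on $n$ points of the plane, with Euclidean edge weights $w_e$. A spanning tree is an *$\alpha$-ST* if the edges at each vertex lie in a sector of angle $\alpha$ with apex at that vertex. The goal is to find the least weight $w^*$ of an $\alpha$-ST. The sectors model directional antennas: two stations communicate when each lies in the beam of the other.

The problem is due to Aschner and Katz [4]. An $\alpha$-ST always exists for $\alpha\ge\pi/3$ [1, 2, 7], and an equilateral triangle has none for smaller angles. For $\alpha\ge\pi/2$, the optimum is within a constant factor of the weight of a minimum spanning tree [4], with improved constants in [5, 6].

Exact methods were initiated by da Cunha and Lucena [11], who gave a formulation $\mathcal F_x$ in edge variables and an extended formulation $\mathcal F_{xy}$. Da Cunha [10] simplified the latter to $\mathcal F^*_{xy}$ and lifted the constraints of the former to obtain $\mathcal F_x^+$. He then added the odd-cycle inequalities of a conflict graph to obtain $\mathcal F_x^{++}$. In his experiments, the gain over $\mathcal F_x$ grows and the instances become harder as $\alpha$ decreases. He suggested looking for further cuts in the independence system defined by the angular constraints.

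We ask how much of the optimum these formulations capture on a typical instance as the beam narrows, and how much such further cuts could add. We write $w(\mathcal F)$ for the linear programming relaxation (LPR) bound of a formulation $\mathcal F$.

We know of no earlier probabilistic analysis of $\alpha$-MSTP. The closest work concerns the Held–Karp bound for the travelling salesman problem on random points. Goemans and Bertsimas [17] found its asymptotics, and Frieze and Pegden [15] separated it from the optimum by a constant factor. The order $\sqrt{n/\alpha}$ is known for the forest that joins each point to its nearest neighbour in a fixed cone of angle $\alpha$ [20] (see also [16]). That model restricts only outgoing edges, and its forests violate the angular constraints.

### 1.1. Our contribution

Let $\mathcal F_{\mathcal I}$ be the spanning tree polytope strengthened by *all* valid inequalities of the independence system. Let $\mathcal F_{\rm sub}$ be the new formulation of Section 4.

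**Theorem 1.** *Let $V$ consist of $n$ independent uniform points in $[0,1]^2$. For every $\varepsilon>0$ there are $K,c,C>0$ such that, whenever $n\ge K$ and $K/n\le\alpha\le2\pi$, with probability at least $1-\varepsilon$ an $\alpha$-ST exists and*

*(a) $c\sqrt n\le w(\mathcal F_x)\le C\sqrt n$;*

*(b) $c\sqrt n\,\alpha^{-1/3}\le w(\mathcal F)\le C\sqrt n\,\alpha^{-1/3}$ for each $\mathcal F\in\{\mathcal F_x^+,\mathcal F_x^{++},\mathcal F_{xy},\mathcal F_{xy}^*,\mathcal F_{\mathcal I}\}$;*

*(c) $c\sqrt n\,\alpha^{-1/2}\le w(\mathcal F_{\rm sub})\le w^*\le C\sqrt n\,\alpha^{-1/2}$.*

*If $\alpha\le 1/(1000n)$, then with probability $1-O(n^{-2})$ no $\alpha$-ST exists.*

Up to a constant factor in $\alpha$, the theorem covers the whole range in which the problem is feasible, including every fixed angle. Lifting improves the bound by an unbounded factor as $\alpha\to0$. All further cuts from the independence system together gain only a constant factor, and they leave a gap of order $\alpha^{-1/6}$. The bound $w(\mathcal F_{\rm sub})$ reduces that gap to a constant and is computable in polynomial time.

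A rough count suggests the exponents. A typical point lies in about $(nr^2)^j\alpha^{j-1}$ trees with $j$ edges of length at most $r$ that respect the angular constraints. Large trees thus need $r\approx n^{-1/2}\alpha^{-1/2}$, whereas three-edge zigzags appear at $r\approx n^{-1/2}\alpha^{-1/3}$. A zigzag can be closed into a thin 4-cycle at no further loss in order. Such cycles have average degree two, so a mixture of them can imitate a spanning tree.

Sections 2 and 3 fix notation and review the known formulations. Section 4 introduces $\mathcal F_{\rm sub}$. Section 5 constructs light $\alpha$-STs, and Section 6 estimates the remaining LPR bounds. Section 7 concludes. A packing result for thin 4-cycles is proved in the Appendix.

## 2. Notation

We write $\delta(i)$ for the edges at $i$ and $E(S)$ for the edges inside $S\subseteq V$. For $F\subseteq E$, $\chi^F$ is its incidence vector, $w(F)$ is its weight and $x(F)=\sum_{e\in F}x_e$. An edge set is *admissible* if its edges at each vertex fit in a sector of angle $\alpha$. Plane coordinates are $(X,Y)$.

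Any $N$ points of the unit square lie on a path of length $O(\sqrt N)$ [14].

We take $K\ge10^4$, large in terms of $\varepsilon$. When $n\alpha\ge K$, let $J\ge0$ be the integer for which $\ell=2^{-J}$ satisfies
$$K\le n\alpha\ell^2<4K. \tag{1}$$
Implicit constants may depend on $\varepsilon$, but never on $n$ or $\alpha$. It suffices to prove each estimate of Theorem 1 separately with probability $1-O(\varepsilon)$, where this last implicit constant is absolute.

## 3. Formulations from the literature

All formulations impose $x\in\mathcal F_{\mathcal T}$, the spanning tree polytope:
$$x\ge0,\qquad x(E)=n-1,\qquad x(E(S))\le|S|-1\quad(\emptyset\ne S\subseteq V).$$

### 3.1. Formulations $\mathcal F_{xy}$ and $\mathcal F^*_{xy}$

Let $S_{ik}$ be the sector at $i$ that starts at the ray through $k$ and turns anticlockwise by $\alpha$. Formulation $\mathcal F_{xy}^*$ adds
$$y\ge0,\qquad \sum_{k\ne i}y_{ik}=1,\qquad x_{ij}\le\sum_{k:\,j\in S_{ik}}y_{ik}$$
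for all $i$ and all $j\ne i$. Formulation $\mathcal F_{xy}$ also requires $y_{ij}\le x_{ij}$.

### 3.2. Formulations in edge variables

Formulation $\mathcal F_x$ requires $x(s)\le|s|-1$ for every non-admissible $s\subseteq\delta(i)$. Formulation $\mathcal F_x^+$ requires the *lifted angular constraints*
$$x(s)\le v(s)\qquad(s\subseteq\delta(i)), \tag{2}$$
where $v(s)$ is the largest size of an admissible subset of $s$. In [10] only the sets that are maximal for their value of $v$ are listed, and these imply the rest.

The *conflict graph* has vertex set $E$, and its edges are the non-admissible pairs. Adding its odd-cycle inequalities to $\mathcal F_x^+$ gives $\mathcal F_x^{++}$.

Let $\mathcal I$ be the set of incidence vectors of admissible edge sets, and put $\mathcal F_{\mathcal I}=\mathcal F_{\mathcal T}\cap\operatorname{conv}\mathcal I$. Every vector of $\mathcal I$ satisfies (2) and all stable set inequalities of the conflict graph. It also admits a vector $y$ as in Section 3.1. Together with [10, Theorem 1 and Proposition 3], which state that $w(\mathcal F_x^+)\le w(\mathcal F^*_{xy})=w(\mathcal F_{xy})$, this gives
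$$w(\mathcal F_x^+)\le w(\mathcal F)\le w(\mathcal F_{\mathcal I})\le w^* \tag{3}$$
for every $\mathcal F$ in Theorem 1(b).

## 4. A subtree formulation

Put $h=\lceil\log_2n\rceil$, and let $\mathcal P$ be the family of admissible trees in $G$ with between $h$ and $3h$ edges. Formulation $\mathcal F_{\rm sub}$ is $\mathcal F^*_{xy}$ together with
$$x=\sum_{P\in\mathcal P}\lambda_P\chi^P,\qquad\lambda\ge0. \tag{4}$$

**Proposition 1.** *Every $\alpha$-ST satisfies (4). Given the sets $S_{ik}\cap V$, any rational linear function of $x$ can be minimized over $\mathcal F_{\rm sub}$ in polynomial time.*

*Proof.* Root a tree with more than $3h$ edges, and take a deepest vertex with at least $h$ edges below it. Each branch below this vertex has at most $h$ edges. Some union of these branches therefore has between $h$ and $2h$ edges, and removing it leaves a tree with more than $h$ edges. Repeating this partitions the edges of any $\alpha$-ST into members of $\mathcal P$.

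When $x(E)=n-1$, condition (4) is equivalent to membership in $R=\operatorname{conv}(\{0\}\cup\{n\chi^P:P\in\mathcal P\})$. The other constraints can be separated in polynomial time. By the polynomial equivalence of separation and optimization [18], it suffices to optimize over $R$. That is, we must find a cheapest admissible tree with $j\le3h$ edges under arbitrary edge costs.

We use colour-coding [3]. One can construct in polynomial time $2^{O(j)}\log n$ colourings of $V$ with $j+1$ colours, such that every $(j+1)$-set receives distinct colours in at least one of them. Fix a colouring. Let $D(i,k,\Gamma)$ be the least cost of an admissible tree that contains $i$, has its edges at $i$ in $S_{ik}$, and consists of one vertex of each colour in $\Gamma$. Single vertices have cost zero. Deleting an edge at $i$ gives
$$D(i,k,\Gamma)=\min\bigl\{D(i,k,\Gamma')+D(i',k',\Gamma\setminus\Gamma')+\operatorname{cost}(ii')\bigr\},$$
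where the minimum is over $\emptyset\neq\Gamma'\subsetneq\Gamma$ and over $i',k'$ with $i'\in S_{ik}$ and $i\in S_{i'k'}$. The recursion takes time $3^{j}n^{O(1)}=n^{O(1)}$. ∎

**Proposition 2.** *Let $\alpha\ge1/(1000n)$ and $r=(128\,e\,n\alpha)^{-1/2}$. With probability $1-O(n^{-2})$, every admissible tree with $j\ge h$ edges has weight greater than $jr$.*

*Proof.* There are at most $4^j$ rooted plane trees with $j$ edges, and each has at most $n^{j+1}$ labellings by $V$. Fix a labelled tree $P$ and expose its points in preorder. Every edge after the first leaves an exposed vertex that already has an edge. Admissibility then confines its direction to an arc of length at most $2\alpha$. Since $\int_0^\infty e^{-\rho/r}\rho\,d\rho=r^2$,
$$\mathbb E\bigl[e^{-w(P)/r}\mathbf 1_{P\text{ admissible}}\bigr]\le2\pi r^2(2\alpha r^2)^{j-1}.$$
The expected number of admissible $j$-edge trees of weight at most $jr$ is therefore at most
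$$\frac{\pi n}{\alpha}(8e\,n\alpha r^2)^j=\frac{\pi n}{\alpha}16^{-j}.$$
The sum over $j\ge h$ is $O(n^{-2})$. ∎

On this event, (4) gives $w(\mathcal F_{\rm sub})\ge(n-1)r$, which is the lower bound in Theorem 1(c). For $\alpha=1/(1000n)$ we have $r>\sqrt2$, so no $\alpha$-ST exists for this or any smaller angle. For $\alpha=2\pi$ we recover the classical fact that the minimum spanning tree has weight $\Omega(\sqrt n)$. This is a lower bound for every formulation considered here.

## 5. Construction of light $\alpha$-STs

We now prove existence and the upper bound in Theorem 1(c). By monotonicity we may assume $\alpha\le1$.

We sweep a square by a zigzag path whose sectors cover the square. A sweep in a fixed direction meets empty strips when $n\alpha$ is much smaller than $\log n$, so we let the sweeping line tilt around them. This is a dependent version of Lipschitz percolation [12]. We treat it by the multiscale sparsity method of Gács, in the form used in [13], together with Córdoba's estimate for overlapping strips [9].

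### 5.1. Ladders

Put $T=\lceil20/\alpha\rceil$ and $\beta=1/(10T)$, so that $\alpha/210\le\beta\le\alpha/200$. A *site* is an integer pair $(t,s)$ with $|s|\le\min\{t,T-1-t\}$. Its *line* is
$$Y=\beta\bigl(10t+5+s(2X-1)\bigr),\qquad0\le X\le1.$$
Its *strip* consists of the points within vertical distance $\beta$ of the line, and lies in the unit square. The parts of the strip with $X\le1/4$ and $X\ge3/4$ are its left and right *windows*. Each has area $\beta/2$.

Let $f$ be integer valued, with $f(0)=f(T-1)=0$ and $|f(t+1)-f(t)|\le1$. A *ladder* is a path $p_0\dots p_{T-1}$ such that, for some such $f$, the point $p_t$ lies in the left window of $(t,f(t))$ for even $t$ and in the right window for odd $t$. Consecutive lines of a ladder are vertically between $9\beta$ and $11\beta$ apart, so its points are distinct. Ladders in other squares are defined by scaling and translation.

Give $p_t$ the sector of rays whose slope is within $\alpha/2$ of the slope of its line. The rays point right for even $t$ and left for odd $t$. This sector has angle at most $\alpha$. Two ladder vertices *see each other* if each lies in the sector of the other.

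**Lemma 1.** *Consecutive vertices of a ladder see each other, and the sectors of a ladder cover its square. If two squares with ladders each have a side on the same horizontal line, then some vertex of one ladder and some vertex of the other see each other.*

*Proof.* Since $17\beta/(1/4)<\alpha/2$, the sector of $p_t$ contains every point of the opposite half of the square within vertical distance $16\beta$ of its line. This includes $p_{t\pm1}$. Every point of the square is within $16\beta$ of an even line and of an odd line, so the sectors cover the square.

For the last claim, let the squares have sides $\sigma,\sigma'$, with the centre of the first weakly left of the centre of the second. Consider the two vertices at the end of each ladder next to the common line. Their lines have slope at most $2\beta$ in absolute value. Take the left one in the first square and the right one in the second. They are at least $(\sigma+\sigma')/4$ apart horizontally and at most $17\beta(\sigma+\sigma')$ apart vertically. They see each other because $68\beta+2\beta<\alpha/2$. ∎

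**Lemma 2.** *There is a finite family $\mathcal U$ of regions of the unit square such that every point set meeting all of them contains a ladder. Whenever $N\beta$ exceeds an absolute constant,*
$$\sum_{U\in\mathcal U}e^{-N\operatorname{area}(U)}\le e^{-N\beta/5}.$$

*Proof.* Distances between sites are taken in the maximum norm. Put $L_k=100^{(k+1)^2}$.

*The regions.* The only *witness of order $0$* at a site $z$ is $\{z\}$. A *witness of order $k+1$* at $z$ is the union of witnesses of order $k$ at $z$ and at a site $z'$ with $10L_k<\|z-z'\|\le L_{k+1}$.

By induction, a witness of order $k$ at $z$ lies within distance $2L_k$ of $z$. The two halves of a witness of order $k+1$ are thus more than $6L_k$ apart. So a witness $W$ of order $k$ has $2^k$ sites, and every $z\in W$ satisfies
$$\sum_{z'\in W\setminus\{z\}}\frac1{\|z-z'\|}\le\sum_{j\ge0}\frac{2^j}{6L_j}<\frac1{16}. \tag{5}$$
The largest number $a_k$ of witnesses of order $k$ at a site satisfies $a_{k+1}\le(3L_{k+1})^2a_k^2$. As $\sum_k2^{-k}\log L_k$ converges, $a_k\le A^{2^k}$ for an absolute constant $A$.

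Two strips meet only where $|10\Delta t+\Delta s(2X-1)|\le2$. If distinct sites $z,z'$ have meeting strips, then $|\Delta s|=\|z-z'\|$, and the overlap has area at most $4\beta/\|z-z'\|$. By (5), a union of one window from each site of a witness of order $k$ has area at least $2^k\beta/4$.

Let $\mathcal U$ consist of all these unions, for all $k$ and all witnesses of order $k$ at sites within distance $L_{k+1}$ of $(0,0)$ or $(T-1,0)$. The sum in the statement is at most
$$2\sum_{k\ge0}(3L_{k+1})^2\bigl(2Ae^{-N\beta/4}\bigr)^{2^k}.$$
This is at most $e^{-N\beta/5}$ when $N\beta$ is large.

*The ladder.* Take a point set meeting every $U\in\mathcal U$. Call a site *closed* if one of its windows is empty. Call it *$k$-bad* if some witness of order $k$ at it consists of closed sites. No $k$-bad site is within distance $L_{k+1}$ of either end site.

By downward induction we construct functions $f_k:[0,T-1]\to\mathbb R$. Each vanishes at both ends, has Lipschitz constant at most $\sum_{j\ge k}200L_j/L_{j+1}<1$, and satisfies
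$$|f_k(t)-s|\ge L_k\quad\text{for every $k$-bad site }(t,s). \tag{6}$$
For large $k$ there are no $k$-bad sites, and we take $f_k=0$.

Given $f_{k+1}$, call a $k$-bad site $(t,s)$ an *obstacle* if $|f_{k+1}(t)-s|<L_k$. An obstacle is not $(k+1)$-bad. Hence every other $k$-bad site is within $10L_k$ of it or farther than $L_{k+1}$ from it.

Choose a maximal set of obstacles that are pairwise more than $10L_k$ apart. They are more than $L_{k+1}$ from each other and from the end sites. They lie within vertical distance $L_k$ of a 1-Lipschitz graph, so their $t$-coordinates are more than $L_{k+1}/2$ from each other and from the ends. Obtain $f_k$ from $f_{k+1}$ by adding a tent of height $50L_k$ and half-width $L_{k+1}/4$ at each of these coordinates. The tents are disjoint and avoid the ends, and their slopes are $\pm200L_k/L_{k+1}$.

To check (6), let $(t',s')$ be $k$-bad. If $t'$ is under no tent, the site is not an obstacle and (6) holds. Otherwise $t'$ is under the tent of a chosen obstacle $(t,s)$, and there are two cases.

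- The sites are within $10L_k$ of each other. Then $|f_{k+1}(t')-s'|\le21L_k$, and the tent adds at least $25L_k$ at $t'$.
- The sites are more than $L_{k+1}$ apart. Then $|s'-s|>L_{k+1}$, while $|f_k(t')-s|\le L_{k+1}/4+51L_k$.

In both cases (6) follows.

Finally put $f=\lfloor f_0\rfloor$. By (6), no site $(t,f(t))$ is closed, so the point set contains a ladder. ∎

### 5.2. Joining the ladders

**Proposition 3.** *With probability at least $1-2\varepsilon$ there is an $\alpha$-ST of weight $O(\sqrt{n/\alpha})$.*

*Proof.* Reserve, by index, disjoint sets $V_0,\dots,V_J\subseteq V$ with $|V_j|=\lfloor n2^{-j-1}\rfloor$. The dyadic squares of side $2^j\ell$ form *level $j$*, a grid with $q_j=2^{J-j}$ rows and columns. A level-$j$ square is *good* if $V_j$ meets every region of its scaled copy of $\mathcal U$.

By (1), $(|V_j|-1)4^j\ell^2\ge N_j:=2^jK/(4\alpha)$. A region whose area is $a$ times that of a level-$j$ square therefore avoids $V_j$ with probability at most $e^{-N_ja}$. This remains true if we condition on the position of one point of $V$. By Lemma 2, a level-$j$ square fails to be good with probability at most $\rho_j=\exp(-2^jK/4200)$.

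Areas in different squares add. A union bound over one empty region per square thus shows that a row has no good square with probability at most $\rho_j^{q_j}$. For large $K$,
$$\sum_jq_j\rho_j^{q_j}\le\sum_j\rho_j\le\varepsilon.$$
So we may assume that every row of every level has a good square. In particular, the unit square is good.

Build a ladder from $V_j$ in each good square of level $j$. Then use Lemma 1 to add the following edges.

1. For each level and each horizontal line of its grid, sort the good squares with a side on that line by the abscissa of their centres. Join the ladders of consecutive squares.
2. For each $j<J$, join one ladder in the bottom row of level $j$ to the ladder of the unit square.
3. For each point on no ladder, take the smallest good square containing it. Join the point to a vertex of that square's ladder whose sector contains it.

The resulting graph is connected and admissible. The ladders and joining edges of level $j$ have weight $O(q_j/\alpha)$, for a total of $O(1/(\alpha\ell))=O(n\ell)$. A point attached at level $j\ge1$ lies in a level-$(j-1)$ square that is not good. The edges of step 3 therefore have expected weight
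$$O\Bigl(n\ell\bigl(1+\sum_{j\ge1}2^j\rho_{j-1}\bigr)\Bigr)=O(n\ell).$$
Markov's inequality and (1) complete the proof. ∎

## 6. Comparison of LPR bounds

### 6.1. The bound $w(\mathcal F_x)$

Let $p_1\dots p_n$ be a path through $V$ of length $O(\sqrt n)$. Put $x_e=1/2$ on the edges $p_ip_{i+1}$, $p_ip_{i+2}$ and $p_1p_4$, and $x_e=0$ elsewhere.

This vector is the mean of a random spanning tree. Take one of two complementary Hamiltonian paths on $p_1,\dots,p_4$, and join each later point to one of its two predecessors. Moreover, $x(s)\le|s|/2\le|s|-1$ whenever $|s|\ge2$. Thus $x\in\mathcal F_x$, and its weight is $O(\sqrt n)$. With the minimum spanning tree bound of Section 4, this proves Theorem 1(a).

### 6.2. A lower bound on $w(\mathcal F_x^+)$

**Proposition 4.** *With probability at least $1-\varepsilon$, $w(\mathcal F_x^+)=\Omega(\sqrt n\,\alpha^{-1/3})$.*

*Proof.* For $\alpha\ge\pi/3$ the minimum spanning tree bound suffices, so let $\alpha<\pi/3$. Put $r=\kappa n^{-1/2}\alpha^{-1/3}$, and call an edge *short* if its length is at most $r$. Two short edges are *linked* if they share an endpoint and form an angle of at most $\alpha$. A connected component of this relation is *large* if its edges span at least four vertices, and *small* otherwise. Fix $x\in\mathcal F_x^+$.

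*Large components.* Let $S$ be the set of their vertices, and let $v_0\in S$. Start from an edge $v_0v_1$ of a large component, and add linked edges until two more vertices $v_2,v_3$ have appeared. For $j=2,3$, the point $v_j$ lies in one of $j(j-1)$ circular sectors of area $\alpha r^2$ determined by the earlier points. Hence
$$\Pr(v_0\in S)\le n^3\cdot\pi r^2\cdot2\alpha r^2\cdot6\alpha r^2=12\pi\kappa^6.$$
For small $\kappa$, we have $|S|\le n/10$ with probability at least $1-\varepsilon$. Large components then carry mass at most $x(E(S))\le n/10$.

*Small components.* A *bundle at $i$* is a component of the link relation restricted to $\delta(i)$. For a bundle $b$, let $\mu_b=\max_{e\in b}x_e$. Choosing one edge from each bundle at $i$ gives a set $s$ with $v(s)\le1$. By (2), the values $\mu_b$ sum to at most $1$ at each vertex.

A small component $\Gamma$ is an edge, a two-edge path or a triangle. A triangle cannot have three angles of at most $\alpha$. So the edges of $\Gamma$ can be listed as $e_1,\dots,e_p$, with $p\le3$, in such a way that its bundles are
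$$\{e_1\},\ \{e_1,e_2\},\ \dots,\ \{e_{p-1},e_p\},\ \{e_p\}.$$
Their values sum to at least $x(\Gamma)+\max_{e\in\Gamma}x_e\ge\frac43x(\Gamma)$. Small components thus carry mass at most $3n/4$.

The edges longer than $r$ therefore carry mass at least $n-1-n/10-3n/4\ge n/10$. The weight of $x$ is at least $nr/10$. ∎

### 6.3. An upper bound on $w(\mathcal F_{\mathcal I})$

A *thin cycle* is an admissible copy of $K_{2,2}$ in which two *tails* are joined to two *heads*, with both tails strictly left of both heads.

A *double packing* $M$ consists of a red–blue colouring of $V$ and two families of thin cycles. The cycles within each family are vertex-disjoint. In the *red family* the tails are red and the heads are blue, and in the *blue family* the colours are reversed. A vertex is *missed* if it is not a tail of any cycle. We write $w(M)$ for the total weight of the cycles.

**Lemma 3.** *Let $\alpha\le1/2$, and let $V$ be partitioned into groups of at least $64\pi/\alpha$ points. Let $M$ be a double packing with every cycle inside a group, and let $u_Q$ be the number of missed vertices in group $Q$. Then*
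$$w(\mathcal F_{\mathcal I})=O\Bigl(w(M)+\sum_Q(u_Q+\alpha|Q|)\operatorname{diam}Q+\sqrt n\Bigr).$$

*Proof.* The set $\operatorname{conv}\mathcal I$ is down-closed among nonnegative vectors. It contains $\frac{\alpha}{4\pi}\chi^E$. To see this, choose a uniformly random cone of angle $\alpha$, and give each vertex independently either this cone or its negative. Keep the edges whose ends see each other. They form an admissible set, and each edge is kept with probability $\frac\alpha\pi\cdot\frac14$.

*A random admissible set in one group.* Fix $Q$, and write $m=|Q|$ and $u=u_Q$. Around each missed vertex $v\in Q$, divide the plane into $\lceil2\pi/\alpha\rceil$ equal sectors, and pair up the other points of $Q$ within sectors. This gives at least $m/3$ disjoint pairs. A *fork* at $v$ consists of the two edges from $v$ to one of its pairs.

Choose a colour by a fair coin, and take the cycles of that family inside $Q$. At each missed vertex of that colour, take an independent uniformly random fork. The centres of these forks lie on none of the chosen cycles. Now simultaneously delete every cycle that meets a fork and every fork that meets another fork. The survivors are vertex-disjoint, so they form an admissible set. Let $z$ be its expected incidence vector.

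A fork picks a given vertex with probability at most $3/m$. Hence each cycle or fork is deleted with probability at most $12u/m$. Direct edges away from tails and fork centres, and put $\theta=12u/m+\alpha$.

Let $\emptyset\ne S\subseteq Q$, and let $v$ be a rightmost vertex of $S$. The colour of $v$ is chosen with probability $1/2$. In that case two surviving edges go from $v$ out of $S$ with probability at least $1-12u/m-3|S|/m$. So the expected number of edges directed out of $S$ is at least $1-\theta|S|$.

*Completion within the group.* Put $\eta=\min\{1,\theta\}$ and
$$z_Q=(1-\eta)z+\eta\,\frac{16}m\,\chi^{E(Q)}.$$
Since $16/m\le\alpha/(4\pi)$, we have $z_Q\in\operatorname{conv}\mathcal I$.

Consider a partition of $Q$. Charge to each part $S$ the mass of the first term directed out of $S$, and half the mass of the second term on the edges between $S$ and $Q\setminus S$. Every part except one largest part has $|S|\le m/2$, and so receives at least
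$$(1-\eta)(1-\theta|S|)+4\eta|S|\ge1+2\alpha.$$
As $(1-\alpha)(1+2\alpha)\ge1$, the vector $(1-\alpha)z_Q$ puts mass at least $p-1$ across every partition into $p$ parts. These inequalities characterize the nonnegative vectors that dominate a point of the spanning tree polytope [8]. So there is a point $x_Q\le(1-\alpha)z_Q$ in the spanning tree polytope of $Q$. Its weight is at most that of the cycles in $Q$ plus $O((u+\alpha m)\operatorname{diam}Q)$.

*Joining the groups.* Order the groups along a path of length $O(\sqrt n)$ through one point of each. Between consecutive groups $Q,Q'$, put mass $1/(|Q||Q'|)\le\alpha^2/(4\pi)$ on every edge. This costs $O(\sqrt n+\sum_Q\operatorname{diam}Q)$. Together with the $x_Q$, it gives a point $x\in\mathcal F_{\mathcal T}$ with
$$x\le(1-\alpha)\sum_Qz_Q+\alpha\cdot\frac\alpha{4\pi}\chi^E.$$
The groups are disjoint, so the right side lies in $\operatorname{conv}\mathcal I$. Thus $x\in\mathcal F_{\mathcal I}$. ∎

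The next result is proved in the Appendix.

**Proposition 5.** *There is $\alpha_0>0$ such that, for $K/n\le\alpha\le\alpha_0$, one can construct a random double packing $M$ with three properties. Every cycle lies in a dyadic square of side $\ell$, the weight $w(M)$ is $O(\sqrt n\,\alpha^{-1/3})$, and the expected number of missed vertices is $O(n\alpha^{1/6})$.*

*Proof of Theorem 1(b).* By (3) and Proposition 4, only the upper bound on $w(\mathcal F_{\mathcal I})$ remains. We may assume $\alpha_0\le1/2$. For $\alpha>\alpha_0$ the bound follows from Proposition 3, so let $\alpha\le\alpha_0$.

Starting from the unit square, split a dyadic square of side greater than $\ell$ whenever each of its four children contains at least $64\pi/\alpha$ points. The final squares define the groups. We apply Lemma 3 to the packing of Proposition 5.

By (1) and the Chernoff bound, a given point lies in a final square of side $2^j\ell$, with $j\ge1$, with probability at most $4e^{-4^j/\alpha}$. In expectation, these squares contribute
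$$O\Bigl(n\ell\sum_{j\ge1}2^je^{-4^j/\alpha}\Bigr)=O(n\ell\alpha)$$
to the sum in Lemma 3. The squares of side $\ell$ contribute $O(n\ell\alpha^{1/6})=O(\sqrt n\,\alpha^{-1/3})$ in expectation. Markov's inequality finishes the proof. ∎

## 7. Conclusions

On random points, the LPR bounds of the formulations in [10, 11] grow with exponent $0$ or $1/3$ in $1/\alpha$, while the optimum grows with exponent $1/2$. Cuts derived from the angular constraints alone cannot improve on $1/3$. Stronger cuts must combine angles with connectivity, as the subtree formulation does.

Our constants are large, so the results make no numerical prediction for the angles tested in [10]. The algorithm of Proposition 1 also has a high polynomial degree. Natural next steps are to test (4) with small values of $h$, and to look for explicit inequalities in the edge variables that attain the exponent $1/2$.

## Appendix A. Proof of Proposition 5

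We pack thin cycles at increasing scales. Each scale receives fresh points and takes over the points left uncovered by the previous scale. We use the following form of the Frankl–Rödl–Pippenger theorem.

**Theorem (Kahn [19]).** *For every $\gamma>0$ there is $\gamma'>0$ with the following property. Suppose a 4-uniform hypergraph has a fractional matching of total weight $W$, in which the edges containing any given pair of vertices have total weight at most $\gamma'$. Then it has a matching of size at least $(1-\gamma)W$.*

Inside $H=[-4,5]\times[-1,2]$, consider the rectangles
$$A=[-4,-3]\times[-1,2],\qquad B=[4,5]\times[-1,2],\qquad D=[-2,3]\times[-\tfrac12,\tfrac32].$$
A subset of $H$ is *scattered* if no strip of width $\alpha^{9/10}$ contains more than 60 of its points. We need the following fact.

$(\ast)$ *Independent random points of $H$ whose densities sum to $O(\alpha^{-5/6})$ everywhere are scattered with probability $1-O(\alpha^2)$.*

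Indeed, within $H$ every such strip lies in one of $O(\alpha^{-9/5})$ fixed strips of width $O(\alpha^{9/10})$. Each fixed strip contains $O(\alpha^{1/15})$ points in expectation, so it contains 60 or more with probability $O(\alpha^4)$.

**Lemma 4.** *There is a constant $\Lambda$ such that the following holds for all small $\alpha$ and all integers $k$ with $\Lambda\alpha^{-2/3}\le k\le5\Lambda\alpha^{-2/3}$. Fix a scattered set of $g$ red and $g$ blue* old *points in $D$, where $g\le k/1000$. Add independent* new *points: $k$ red ones uniform in $A$, and $k$ blue ones uniform in $B$. With probability $1-e^{-\Omega(k)}$, some disjoint thin cycles with red tails and blue heads cover all but at most $k/4000$ points of each colour.*

*Proof.* Suppose two red and two blue points lie within vertical distance $\alpha/4$ of a line, with the red points at least one unit left of the blue ones. Then they form a thin cycle, since all four edge slopes are within $\alpha/2$ of the slope of the line. We define distributions on such quadruples and turn them into a fractional matching.

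*Quadruples through an old point.* Let $v$ be old and red. Draw a line through $v$ with slope uniform in $[-1/20,1/20]$. Choose three independent uniform abscissas: in the first third of the range of $A$, in the first third of that of $B$, and in the last third of that of $B$. Take the corresponding points of the line, and move each vertically by an independent uniform amount in $[-\alpha/4,\alpha/4]$. For blue $v$, exchange $A$ and $B$.

The three points lie in their rectangles. Each has density at most $30$, and their joint density is $O(\alpha^{-2})$.

Over all old points, $3g$ of these marginal densities live on $A$. Let $F_A\le90g$ be their sum. Then
$$a=\frac{k/3-F_A}{k-3g}$$
is a probability density on $A$, bounded by $1$. Define $b$ on $B$ in the same way.

*Quadruples of new points.* Draw $p$ and $q$ independently from $a$ and $b$, and put
$$p'=p+\tau(q-p)+(0,\xi),\qquad q'=q+\tau'(q-p)+(0,\xi').$$
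Here $\tau,\tau'$ are uniform in $[\sigma,2\sigma]$ and $\xi,\xi'$ are uniform in $[-\alpha/4,\alpha/4]$, all independent. The quadruple $(p,p',q,q')$ has density $O(\sigma^{-2}\alpha^{-2})$.

Given $\gamma>0$, we can fix a small $\sigma$ such that, for all small $\alpha$ and all sets of old points, the densities $a',b'$ of $p',q'$ satisfy
$$\|a'-a\|_1\le\gamma,\qquad\|b'-b\|_1\le\gamma. \tag{7}$$
To see this, condition on $q,\tau,\xi$. Then $p'$ is the image of $p$ under an affine map within $O(\sigma+\alpha)$ of the identity. Push-forward by affine maps is continuous at the identity, uniformly on compact subsets of $L^1(\mathbb R^2)$.

It remains to note that all possible densities $a$ lie in one compact set. Without the vertical noise, the marginals in the first construction depend continuously in $L^1$ on $v$, which ranges over a compact set. The noise only averages them over small vertical shifts of $v$, and the closed convex hull of a compact set is compact. The same argument applies to $b$, and (7) follows.

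*Weights.* Give mass $1$ to the distribution of each old point, and mass $(k-3g)/2$ to the distribution of $(p,p',q,q')$. Consider one of these distributions, with $j\in\{3,4\}$ random points. To each ordered $j$-tuple of distinct new points of the required colours, assign the weight
$$\frac{\text{mass}\times3^j\times\text{density at the tuple}}{\text{number of such tuples}}.$$
Adding the old point when $j=3$, we obtain weighted quadruples. Those of positive weight are thin cycles. Every weight is at most $\omega=C_\sigma\Lambda^{-3}$, where $C_\sigma$ depends only on $\sigma$.

The *load* of a point is the total weight of the quadruples containing it. An old point has expected load $1$. A new red point, conditioned to be at $P$, has expected load
$$\frac3k\Bigl(F_A(P)+\frac{k-3g}2\bigl(a(P)+a'(P)\bigr)\Bigr)=1+\frac{3(k-3g)}{2k}\bigl(a'(P)-a(P)\bigr).$$
By (7), the average distance of this quantity from $1$ is at most $\gamma$. The same holds for blue points.

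*Concentration.* Condition on the position of a point. Only pairs of quadruples that share a second point contribute to the variance of its load. The points of a positive quadruple have horizontal distances bounded below in terms of $\sigma$. So all positive quadruples sharing two points with a given one lie in a strip of width $O_\sigma(\alpha)$.

For small $\alpha$, this strip contains at most 60 old points. Apart from the given quadruple, the number of new points of each colour in it is binomial with mean $O_\sigma(k\alpha)\le1$. The expected number of positive quadruples in it is therefore $O(1)$. The conditional variance of a load is thus $O(\omega)$ times its conditional mean, and
$$\mathbb E\sum_{v}|\operatorname{load}(v)-1|=O\bigl((\gamma+\sqrt\omega)k\bigr).$$

*Rounding.* Decrease weights until all loads are at most $1$. The result is a fractional matching of weight at least
$$\frac{k+g}2-\frac54\sum_v|\operatorname{load}(v)-1|,$$
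where the loads are the original ones. By $(\ast)$, the new points are scattered with probability $1-O(\alpha^2)$. In that case each pair of points lies in $O(1)$ positive quadruples, of total weight $O(\omega)$. For large $\Lambda$, Kahn's theorem applies. A largest family of disjoint thin cycles with red tails and blue heads therefore leaves $O((\gamma+\sqrt\omega+\alpha^2)k)$ points uncovered in expectation.

Choose $\gamma$, then $\sigma$, then $\Lambda$, and finally the bound on $\alpha$, so that this expectation is at most $k/8000$. Moving one new point changes the size of a largest family by at most one. McDiarmid's bounded differences inequality gives the claim. ∎

*Proof of Proposition 5.* Colour $\lfloor n/2\rfloor$ points red and the rest blue, by index. We construct the red family. The blue family is obtained in the same way with the colours exchanged.

*Scales.* Let $r_0$ be the smallest power of $1/2$ for which $k=\lfloor3nr_0^2/8\rfloor$ is at least $\Lambda\alpha^{-2/3}$. For small $\alpha$, this $k$ is in the range of Lemma 4, and
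$$r_0=\Theta(n^{-1/2}\alpha^{-1/3}),\qquad r_0/\ell=O(\alpha^{1/6}).$$
Let $I$ be the least integer with $4^I\ge\alpha^{-1/6}$, and put $r_i=2^ir_0$ for $0\le i\le I$. For small $\alpha$ we have $r_I\le\ell$. From each colour reserve, by index, disjoint classes of $n_i=\lfloor\frac38n4^{-i}\rfloor$ points. This leaves $O(n\alpha^{1/6})$ points unreserved.

*Cells.* An *$i$-cell* is a square of the dyadic grid of side $r_i$ in the plane. It carries copies of $A,B,D,H$, under the scaling and translation that take $[0,1]^2$ to it. The rectangle $H$ of a cell lies inside the rectangle $D$ of its parent.

A cell in the unit square is *active* if its rectangle $H$ lies in the dyadic square of side $\ell$ that contains the cell. Children of active cells are active. A fraction $O(r_i/\ell)$ of the $i$-cells in the unit square are inactive.

Almost every point of the plane lies in the rectangle $A$ of exactly three $i$-cells. Assign each red point of class $i$ to one of these three at random, and assign blue points likewise using $B$. An active cell receives a binomial number of points of each colour, with mean $k+O(1)$. Given the assignments, these points are independent and uniform in their rectangles. Discard any surplus by index, and fill any shortage with independent uniform *dummy* points. Each active cell now has exactly $k$ new points of each colour.

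*The packing.* Process the active cells from $i=0$ upwards. The old points of a cell are those handed up by its four children. If they are not scattered, or if the conclusion of Lemma 4 fails, discard all old and new points of the cell. Otherwise keep the cycles from the lemma, and hand the uncovered points to the parent. If $i=I$ or the parent is inactive, discard these points instead. At the end, delete all cycles containing a dummy.

Each child hands up equally many red and blue points, at most $k/4000$ of each. So the old points of a cell lie in $D$ and satisfy $g\le k/1000$. Given the assignments, they are independent of the new points of the cell. They are among the new points of its descendants, whose densities, in the coordinates of the cell, sum to $O(k4^I)=O(\alpha^{-5/6})$. By $(\ast)$ and Lemma 4, a cell fails with probability $O(\alpha^2)$.

*Counting.* There are $O(r_0^{-2})=O(n/k)$ active cells. Surpluses, dummies and failures lose $O(\sqrt k)$ points per cell in expectation, which is $O(n\alpha^{1/3})$ in total. The points not assigned to active cells, and those discarded at inactive parents, have expected number
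$$O\Bigl(\sum_in4^{-i}r_i/\ell\Bigr)=O(nr_0/\ell)=O(n\alpha^{1/6}).$$
At the last scale, $O(kr_I^{-2})=O(n\alpha^{1/6})$ points are discarded. Hence the expected number of missed vertices is $O(n\alpha^{1/6})$.

Every cycle lies in the rectangle $H$ of an active cell, and so in a dyadic square of side $\ell$. An $i$-cell contributes $O(k)$ cycles, each of weight $O(r_i)$. The total weight is
$$O\Bigl(\sum_ik/r_i\Bigr)=O(nr_0)=O(\sqrt n\,\alpha^{-1/3}).\qquad∎$$
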